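# Sequential Dirichlet Coding in Constant Word-RAM Time per Symbol

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Dirichlet estimators return the probability of a symbol in constant time, but an arithmetic coder also needs cumulative counts, whose cost grows with the alphabet. This paper gives a coding method, Split Interval Coding, that removes this cost. Take a string of length $n$ over an alphabet $\mathcal X$ that uses only a subset $\mathcal A$, and a word RAM with $w\ge\log_2(n+|\mathcal X|)+3$ bits per word. We attain the Krichevsky–Trofimov or the Sparse Sequential Dirichlet code length to within $O(w)$ bits in total, on every string. Encoder and decoder make one pass and use $O(|\mathcal A|+w)$ words. Apart from set-up and termination, they spend a worst-case constant number of word and dictionary operations per symbol. The method extends to models that code each outcome from an integer frequency table. The time per operation is $O(1)$ when updates have at most $w^{1-\varepsilon}$ bits, for fixed $\varepsilon>0$, and $O(\log w)$ for arbitrary word-sized updates.

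## 1 Introduction

Consider compressing a string $x_{1:n}$ over a large alphabet $\mathcal X$ in a single pass. Let $c_i$ be the number of occurrences of $x_i$ in $x_{<i}$, and let $m_i$ be the number of distinct symbols in $x_{<i}$. Krichevsky and Trofimov (1981) assign the probability

$$\rho_{\mathcal X}(x_{1:n})=\prod_{i=1}^n\frac{c_i+\frac12}{i-1+\frac{|\mathcal X|}{2}}. \tag{1}$$

For strings that use only a small subset $\mathcal A$ of $\mathcal X$, Veness and Hutter (2012) proposed the Sparse Sequential Dirichlet estimator

$$\xi(x_i\mid x_{<i})=\begin{cases}\dfrac1i\cdot\dfrac1{|\mathcal X|-m_i}&\text{if }c_i=0,\\[3mm]\dfrac{i-1}{i}\cdot\dfrac{c_i+\frac12}{i-1+\frac{m_i}2}&\text{if }c_i>0,\end{cases} \tag{2}$$

and Hutter (2013) refined this approach. A main attraction of these rules is that each factor can be evaluated in $O(1)$ time.

Producing the bits is slower. An arithmetic coder (Witten et al., 1987) needs the total count of the symbols that precede $x_i$, and its decoder must search these totals. With $m$ counts this takes $O(\log m)$ time by the method of Fenwick (1994). The method of Moffat (1990) takes time linear in the number of symbols plus the number of output bits, which can also be of order $\log m$ per symbol. Better cumulative tables cannot give constant time. Maintaining exact prefix sums in a fixed order, under $\delta$-bit updates and with $w$-bit words, requires

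$$\Omega\!\left(\frac{\log m}{\log(2w/\delta)}\right) \tag{3}$$

time per operation (Pătraşcu and Demaine, 2004).

The known faster methods each give something up. Gagie and Nekrich (2009) code in constant worst-case time with a prefix code, which can lose a bit per symbol. Ryabko et al. (2005) group symbols of similar frequency, again with a loss on every symbol. Asymmetric numeral systems (Duda, 2009) allow an arbitrary arrangement of the code space, but encode backwards. One must then store the whole input, or cut it into blocks and pay for each block. For the related problem of dynamic arrays, Blelloch et al. (2026) obtain constant time with a multiplicative overhead in space.

This paper shows that constant time, one pass and sparse memory can be had together, with a loss of only a constant number of words on the entire string. For general frequency tables our time per operation is $O(\tau)$, where

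$$\tau:=\frac{\log(2w)}{\log(2w/\delta)}. \tag{4}$$

In contrast with (3), this does not depend on the number of symbols. To our knowledge, no earlier coder has these guarantees, even for (1).

There are two ingredients. The first is a table in which a symbol owns a bounded number of intervals, so that an update disturbs little else. The second is a forward coder that recovers the full probability of such a symbol, by letting the choice of interval carry information about later symbols.

## 2 Preliminaries

Logarithms are to base 2. We use a word RAM with $w$-bit words, multiplication and division, so arithmetic on $O(w)$-bit integers takes constant time. Uninitialised blocks of memory can be allocated and freed in constant time, and space means the number of allocated words. Time bounds are worst case unless stated otherwise. We allow a one-off set-up time of $w^{O(1)}$, independent of the input.

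We use two standard devices. An array can grow and shrink at its end in constant time and linear space, by incremental copying. An array can also be given default contents in constant time, by recording which cells have been written (Aho et al., 1974, Exercise 2.12). We also use the following result.

**Fact** (Pătraşcu and Thorup, 2014). *A set of $w^{O(1)}$ integers of $O(w)$ bits can be maintained deterministically in linear space, with constant time for insertion, deletion and counting the elements below a given value.*

A *table* is a set of items with positive integer weights, each item addressed by a pointer. A *table model* is a deterministic procedure that performs operations of the following kinds, and eventually stops.

- Create an empty table.
- Change a weight by at most $2^\delta$, where $1\le\delta\le w$. An absent item has weight zero.
- *Draw* an item from a table, with probability proportional to its weight.
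- *Draw* the outcome of a coin with two given integer weights, or a uniform integer from a given range.

Each step may depend on all earlier outcomes. We assume that the number of operations and every total weight or range are less than $2^w$. The encoder is told the outcomes, and the decoder must recover them. The *information* of a sequence of outcomes is the sum of the negative logarithms of their probabilities.

Draws will be broken into *decisions*. A decision has an integer total $W$, and its outcomes own disjoint subsets of $\{0,\dots,W-1\}$. An outcome that owns $v$ points has probability $v/W$. In a *plain* decision each outcome owns one interval $[s,s+v)$.

We need an arithmetic coder for plain decisions that never waits for a carry. We obtain one by using redundant digits, in the manner of Avizienis (1961). Put

$$\beta:=2^{16w},\qquad r:=\beta-1.$$

The radix is $r$, but a *digit* is any of $0,\dots,r$, and is written in $16w$ bits.

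**Lemma 1.** *At most $2^{w+4}$ plain decisions with totals at most $2\beta$ can be coded with $O(1)$ words of memory and $O(1)$ time per decision, with these properties.*

1. *Each decision emits at most two digits. If the decisions so far have information $I$ and have emitted $k$ digits, then $16wk-1\le I<16w(k+1)$.*
2. *Consecutive decisions that emit no digit have total information less than $16w$.*
3. *Termination writes four more digits. The decoder reads four digits at the start, and one more at each point where the encoder emitted one. Given the total of the next decision, it computes a point in the interval of its outcome.*

*Proof.* The encoder holds integers $(L,R)$, initially $(0,r^3)$. To code $[s,s+v)$ out of $W$, it sets

$$q\leftarrow\lfloor R/W\rfloor,\qquad L\leftarrow L+qs+2,\qquad R\leftarrow qv-2.$$

Then, while $R\le r^2$, it emits $d=\lfloor L/r^3\rfloor$ and sets $L\leftarrow(L-dr^3)r$ and $R\leftarrow Rr$.

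Between decisions we have $r^2<R\le r^3$. A decision replaces $[L,L+R)$ by a subinterval, and

$$\frac{Rv}{W}\ \ge\ qv-2\ \ge\ \frac{Rv}{W}\Big(1-\frac{3W}{R}\Big)\ \ge\ \frac{Rv}{W}\Big(1-\frac7\beta\Big)\ >\ 1. \tag{5}$$

Hence two emissions suffice. Both kinds of step preserve $L+R\le r^4+r^3$, so every emitted $d$ is at most $r$. Property 2 follows from the first inequality in (5).

Also by (5), $R=r^{3+k}2^{-I-e}$, where $0\le e\le 11\cdot2^{w+4}/\beta<\frac12$. Combining this with $r^2<R\le r^3$ and $0\le k(16w-\log r)<\frac12$ gives property 1.

To terminate, write $\lfloor L/r^3\rfloor$ and the three base-$r$ digits of $L\bmod r^3$. Let $d_1,d_2,\dots$ be the complete output. At a moment when $k$ digits have been emitted, put

$$V=\sum_{j>k}d_jr^{k+4-j},$$

and let $V'$ be the sum of the first four terms. At termination $V=L$, so backward induction gives $V\in[L,L+R)$ at all times. Moreover $0\le V-V'\le r/(r-1)<2$.

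The decoder holds $R$ and $Y=V'-L$. Just before a decision, $V-L\in[qs+2,qs+qv)$, so $\lfloor Y/q\rfloor\in[s,s+v)$. Once this point has identified $s$ and $v$, the decoder subtracts $qs+2$ from $Y$ and updates $R$. At the emission of $d_{k+1}$ it sets $Y\leftarrow Yr+d_{k+5}$ and $R\leftarrow Rr$. ∎

## 3 Split Interval Coding

In a *split* decision, each outcome owns a list of at most $128$ intervals, which we call its *pieces*. We assume that in constant time one can list the pieces of an outcome, and find the outcome that owns a given point. The kind and the layout of each decision are determined by the earlier outcomes.

Sending the largest piece could lose seven bits per decision. We avoid this by making the choice of piece convey other data, which is the principle of bits-back coding (Frey and Hinton, 1997; Townsend et al., 2019). The difficulty is to find suitable data. Earlier outcomes are already known to the decoder. The code for later outcomes depends on their own pieces, and hence on the whole future. We break this dependence by conveying only the code for later *plain* decisions. The following condition guarantees enough of it.

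**Definition 1.** A sequence of at most $2^{w+2}$ plain and split decisions, with totals at most $2^{w+5}$, is *admissible* if every split decision directly follows a plain decision whose outcome had probability at most $2^{-16}$.

The encoder runs two copies of Lemma 1. The *inner* coder receives the plain decisions and produces digits $d_1,d_2,\dots$, which are not written to the output. The split decisions made while it has emitted exactly $k$ digits form *block* $k+5$. Blocks may be empty, and blocks 1 to 4 always are. The *outer* coder writes the output. It sends the blocks in order, and block $j$ conveys $d_j$.

A block contains at most $w$ decisions. Indeed, between the first and last of $h$ decisions in one block, the inner coder receives at least $16(h-1)$ bits of information without emitting. By Lemma 1, $16(h-1)<16w$.

**Definition 2.** To send a block that conveys the digit $d$, start with

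$$S=2^{8w},\qquad M=\beta+S,\qquad y=d.$$

Treat its decisions in order. Suppose the current one has total $W$, and its outcome has pieces of lengths $v_1,\dots,v_p$ with sum $v$.

1. Put $S'=S/256$, $M_i=\lfloor Mv_i/v\rfloor$ and $N_i=\max(0,M_i-S')$.
2. Find the $i$ with $\sum_{j<i}N_j\le y<\sum_{j\le i}N_j$.
3. Give piece $i$ to the outer coder, as a plain decision with total $W$.
4. Set $y\leftarrow y-\sum_{j<i}N_j$, $M\leftarrow M_i$ and $S\leftarrow S'$.

Finally, *close* the block by giving the interval $[y,y+1)$, with total $M$, to the outer coder.

This procedure maintains $0\le y<M-S$. Since a block has at most $w$ decisions, $S'\ge1$. Therefore

$$\sum_iN_i\ \ge\ M-128-128S'\ \ge\ M-S\ >\ y,$$

so step 2 succeeds, and the new $y$ is less than $N_i=M_i-S'$.

At the end, suppose the inner coder has emitted $k$ digits. Terminating it supplies $d_{k+1},\dots,d_{k+4}$. We put $d_{k+5}=0$, send the remaining blocks up to block $k+5$, and terminate the outer coder.

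**Computational Properties.** The encoder keeps a queue of *jobs*, each of which yields one outer decision. Initially it holds the closings of blocks 1 to 4. A split decision appends a job that records its total and the pieces of its outcome. The emission of $d_{k+1}$ appends the closing of block $k+5$.

A job of block $j$ is *ready* once $d_j$ is known. The ready jobs form a prefix of the queue. The others belong to five blocks, so there are at most $5(w+1)$ of them. After each decision, the encoder executes two ready jobs, or all of them if there are fewer.

A decision appends at most two jobs. So after each decision, either the queue has not grown or it has no ready job. Its length is therefore $O(w)$. The encoder needs $O(1)$ time per decision, $O(w)$ words, and $O(w)$ time to terminate.

**Analysis.** It remains to describe the decoder and count the bits.

**Theorem 1.** *An admissible sequence of information $I$ is coded in at most $I+144w+3$ bits. The decoder makes one pass, reads exactly these bits, and uses $O(1)$ time per decision besides locating points in plain decisions. At any moment, the bits already written determine all decisions made so far, except for a final stretch of information $O(w^2)$.*

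*Proof.* *Decoding.* The decoder mirrors both coders. It keeps $M$, $S$ and an offset for the open block, the offset starting at zero.

At a split decision, the outer decoder supplies a point. This identifies the outcome, its list of pieces and the index $i$. The decoder adds $\sum_{j<i}N_j$ to the offset and updates $M$ and $S$. None of this requires $y$.

Plain decisions are read by the inner decoder. Whenever it needs a digit, we read the closing value $y$ from the outer decoder, return the offset plus $y$, and open the next block. By step 4, the returned value is the digit conveyed by the block.

The inner decoder needs $d_1,\dots,d_4$ at the start, and blocks 1 to 4 are empty. It needs $d_{k+5}$ at the emission of $d_{k+1}$, which is exactly where block $k+5$ ends. Thus the outer decisions are requested in the order in which they were sent. By induction and Lemma 1, every outcome is recovered. After the last decision the decoder closes the open block, and has then read the entire output.

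*Length.* Consider a block of information $J$. Let $M_0=\beta+2^{8w}$, let $M$ be the final value, and let $f$ be the product of the ratios $v_i/v$ of the chosen pieces. The outer decisions for this block have information

$$\sum\log\frac W{v_i}+\log M=J+\log\frac Mf.$$

There are at most $w$ roundings, so $M_0f-w\le M\le M_0f$. As $M\ge1$, it follows that $M_0/(w+1)\le M/f\le M_0$, and hence

$$15w\ \le\ \log\frac Mf\ \le\ 16w+2^{1-8w}. \tag{6}$$

Write $I=I_{\rm plain}+I_{\rm split}$, and let $k$ be the number of inner emissions. There are at most $2^{w+4}$ outer decisions, with totals at most $2\beta$, so Lemma 1 applies to both coders. It gives $16wk\le I_{\rm plain}+1$. By (6), the outer information is at most

$$I_{\rm split}+16w(k+5)+1\ \le\ I+80w+2.$$

The outer coder writes at most $64w+1$ bits more than this.

*Delay.* The outer decoder looks four digits ahead. By Lemma 1, the executed jobs that it cannot yet complete have outer information $O(w)$. By (6), they include only $O(1)$ closings. In addition, $O(w)$ jobs are queued, each of information $O(w)$.

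A split decision has no more information than its job, so the undecoded split decisions have information $O(w^2)$. The decoder stops only when it needs an unavailable job, and every inner emission after that point has an undecoded closing. There are $O(w)$ such closings. By Lemma 1, the undecoded plain decisions also have information $O(w^2)$. ∎

## 4 Split Interval Tables

We now turn a draw from a table into admissible decisions. As in dynamic sampling (Hagerup et al., 1993; Matias et al., 2003), we group items whose weights agree to within a factor of two. A sampler can round these weights up and reject the excess, but for a coder the excess is wasted code space. We therefore need a layout without gaps. The next lemma gives one. It can be seen as a dynamic relative of the alias method of Walker (1977).

**Lemma 2.** *Let $u$ be a positive integer. Consider a set of $m$ items with integer lengths in $[32u,64u)$ and total length $T$. We can maintain a partition of $[0,T)$ in which each item owns at most $128$ intervals, whose lengths sum to its own. The space is $O(m+1)$ words. Inserting or deleting an item, listing its intervals, and finding the owner of a point each take $O(1)$ time.*

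*Proof.* *Layout.* Cut an item of length $v$ into $\lfloor v/u\rfloor-1$ *cells* of length $u$ and one *tail* of length in $[u,2u)$. An item has between $31$ and $62$ cells.

All $C$ cells are kept in an array, with pointers between cells and their items. A cell is deleted by moving the last cell into its place. We regard the array as a *cell line* $[0,Cu)$.

Tails are kept in two *strips*, called old and new. A strip is a list of tails laid end to end, to which we only append. A removed tail stays in place as a *hole*. Each strip has a second list, in which its holes are laid end to end in order of creation. The two entries for a hole point to each other.

Each list stores the starting position of every entry. It also stores, for each multiple of $u$, the entry that contains it. Since entries have lengths in $[u,2u)$, appending an entry and locating a point both take constant time.

Let $F$ be the total length of the holes. We show below that $F\le Cu$. Identify the part $[0,F)$ of the cell line with the old list of holes followed by the new one. In this way cells fill every hole exactly. The layout consists of the old strip, then the new strip, then the part $[F,Cu)$ of the cell line. It has no gaps, and its length is $T$.

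Every hole has length at least $u$, so a cell is cut at most once. An item therefore has at most $2\cdot62+1\le128$ intervals, each found with $O(1)$ lookups. Conversely, a point lies in a live tail, in a hole or in the last part. In the latter two cases we translate it to the cell line and read off the owner.

*Updates.* An insertion appends the item's cells to the array and its tail to the new strip. A deletion removes its cells and turns its tail into a hole. After either operation we move two live tails from the old strip to the new one, or all of them if fewer remain, leaving holes behind. A doubly linked list of the live tails in each strip makes this take constant time.

When the old strip has no live tail, we free it, call the new strip old, and start an empty new strip. This ends a *phase*. If the set becomes empty, we free both strips.

*The bound on $F$.* A phase that starts with $m_0$ items contains at most $\lceil m_0/2\rceil$ deletions. So throughout the phase $m\ge\lfloor m_0/2\rfloor$. It follows that $m_0\le2m+1$, and that at most $m+1$ deletions have occurred in the phase.

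Holes in the new strip come only from deletions, so it has at most $m+1$ of them. Applied to the previous phase, this shows that the old strip starts with at most $m_0+1$ holes. It thus has at most $2m_0+1\le4m+3$ entries. For $m\ge1$ there are at most $5m+4\le9m$ holes altogether, and

$$F\le18mu\le31mu\le Cu.$$

The same counts give the space bound. ∎

There are only $w$ groups of weights, and we keep exact cumulative totals for them. An item that changes group takes its whole weight along, so small updates alone do not suffice. The next lemma uses the technique of Pătraşcu and Demaine (2004), and Bille et al. (2018) support more general operations. We include a proof of the case we need.

**Lemma 3.** *An array of $w$ non-negative integers with sum below $2^w$, initially zero, can be kept in $O(w)$ words so that each of up to $2^{O(w)}$ operations of the following kinds takes $O(\tau)$ time:*

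- *add a number of magnitude at most $2^{\delta+1}$ to an entry;*
- *move any amount between two adjacent entries;*
- *compute a prefix sum, or locate a point among the prefix sums.*

*Proof.* Place the entries at the leaves of a tree of degree

$$B=\max\big(2,\lfloor\min(w^{1/4},w/\delta)\rfloor\big).$$

Its depth is $O(\tau)$. Each node represents $O(w)$-bit integers $P_0\le\dots\le P_B$, where $P_j-P_{j-1}$ is the total below child $j$.

An addition shifts a suffix of the $P_j$ by a small amount at each node on one path. A move between adjacent leaves changes one $P_j$ at their lowest common ancestor. Below that node, it changes only $P_B$ on the left path and only $P_0$ on the right path. It is therefore enough to support four operations at a node in constant time: shifting a suffix, changing one $P_j$, reading one $P_j$, and counting the $j$ with $P_j\le y$.

Let $H$ be the least power of two that is at least $(B+1)2^{\delta+1}$. Store an approximation $Q_j$ of each $P_j$. It is made exact whenever $P_j$ is changed individually. In addition, after each shift one $Q_j$ is made exact, in cyclic order. Thus $|Q_j-P_j|\le H$ at all times. Keep the pairs $(Q_j,j)$ in the structure of the Fact.

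Also store the residues $P_j\bmod 8H$, packed into $(B+1)\cdot O(\delta+\log B)=O(w)$ bits. A shift is one packed addition, and $P_j$ is determined by its residue and $Q_j$.

To count, compute $a=|\{j:Q_j<y-H\}|$ and $b=|\{j:Q_j\le y+H\}|$. The $P_j$ are sorted, so each is within $H$ of the corresponding order statistic of the $Q_j$. Hence $P_j<y$ for $j<a$, and $P_j>y$ for $j\ge b$, and $|P_j-y|\le2H$ for $a\le j<b$. In this last range, $P_j\le y$ exactly when $(y-P_j)\bmod8H<4H$. One packed subtraction performs all these tests, and a mask and a multiplication add up the results. ∎

**Analysis.** Combining the two lemmas with Theorem 1 gives the general result.

**Theorem 2.** *Every table model has a deterministic one-pass encoder and decoder with the following properties, where $I$ is the information of the outcomes.*

1. *The code is prefix-free and has length at most $I+144w+3$.*
2. *Each operation takes $O(\tau)$ worst-case time. Set-up takes $w^{O(1)}$ time and termination takes $O(w)$.*
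3. *The memory is $O(w)$ words, plus $O(m+w)$ words for each table with $m$ items.*
4. *At any moment, the bits already written determine all outcomes so far, except for a final stretch of information $O(w^2)$.*

*The model's own computation is not counted. The time per operation is $O(1)$ if $\delta\le w^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and is $O(\log w)$ for every $\delta\le w$.*

*Proof.* In each table, *class* $i$ consists of the items with weight in $[2^i,2^{i+1})$. The $w$ class totals are kept by Lemma 3. A table is created in constant time, by using a precomputed empty structure as its default contents.

Each non-empty class is divided into $G=2^{18}$ *buckets*, whose numbers of items differ by at most one. An insertion goes to a smallest bucket. After a deletion, moving one item from a largest bucket restores the balance if necessary. Each bucket records its total weight. It stores its items by Lemma 2, with $u=2^i$ and with length equal to $32$ times the weight.

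Suppose a weight changes from $v$ to $v'$. In the buckets we delete the item and insert it again, skipping a step if the weight concerned is zero. For the class totals there are two cases.

- If $\min(v,v')<2^\delta$, both weights are at most $2^{\delta+1}$. We subtract $v$ from its class and add $v'$ to its class.
- Otherwise the weights are within a factor of two, so their classes are equal or adjacent. We add $v'-v$ to the old class, and then move $v'$ to the new class if it differs.

An update therefore takes $O(\tau)$ time.

A draw from a table becomes a plain decision for the class, a plain decision for the bucket, and a split decision for the item. The last is omitted if the bucket has only one item. The probabilities of these decisions multiply to exactly the probability of the draw. Coins and uniform draws are single plain decisions.

If the bucket has $h\ge2$ items, every bucket in its class has at least $h-1\ge h/2$. The probability of the bucket decision is then less than

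$$\frac{h\,2^{i+1}}{G\,(h/2)\,2^i}=\frac4G=2^{-16}.$$

There are fewer than $3\cdot2^w$ decisions, with totals below $2^{w+5}$. The sequence is thus admissible, and Theorem 1 applies. Encoder and decoder perform the same updates, so their layouts agree. The decoder stops when the model does, having read exactly the codeword, so the code is prefix-free. ∎

## 5 Sequential Dirichlet Coding

We return to (1) and (2), with $\mathcal X=\{0,\dots,|\mathcal X|-1\}$. Like any sparse implementation of these estimators, ours uses a dictionary to find the record of a symbol.

**Theorem 3.** *Let $\pi$ be $\rho_{\mathcal X}$ or $\xi$. There is a prefix-free code with a one-pass encoder and decoder, neither of which is told $n$ or $\mathcal A$, with the following property. Whenever $8(n+|\mathcal X|)\le2^w$, every $x_{1:n}\in\mathcal A^n$ is coded in at most*

$$-\log\pi(x_{1:n})+145w+3$$

*bits. Each symbol takes $O(1)$ word operations and $O(1)$ dictionary operations in the worst case. The dictionary has $O(|\mathcal A|)$ keys, and the other memory is $O(|\mathcal A|+w)$ words. Set-up, termination and delay are as in Theorem 2.*

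*Proof.* We use one table, in which a symbol seen $c\ge1$ times has weight $2c+1$. Before step $i$ its total is $2(i-1)+m_i$.

We also keep a permutation of $\mathcal X$ whose first $m_i$ positions hold the symbols seen so far. Each new symbol changes it by one swap. The permutation and its inverse differ from the identity in at most $2m_i$ places, and only these are stored in the dictionary.

Step $i$ consists of the following operations.

1. Draw a coin that signals the end of the string with probability $2^{1-w}$.
2. Draw a coin for "new" against "seen". Its weights are $(1,\ i-1)$ for $\xi$, and $(|\mathcal X|-m_i,\ 2(i-1)+m_i)$ for $\rho_{\mathcal X}$.
3. For a new symbol, draw its position uniformly from the last $|\mathcal X|-m_i$ positions. For a seen symbol, draw it from the table.
4. Raise its weight by $3$ if it was new, and by $2$ otherwise.

The probabilities in steps 2 and 3 multiply to $\pi(x_i\mid x_{<i})$. The coins in step 1 have total information at most $w-1+n2^{2-w}\le w$. There are $4n+2<2^w$ operations, all totals are below $2^w$, and we may take $\delta=2$. Theorem 2 completes the proof. ∎

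**Discussion.** With directly addressed arrays as the dictionary, the coder is deterministic and takes constant worst-case time per symbol in $O(|\mathcal X|+w)$ words. With dynamic perfect hashing (Dietzfelbinger et al., 1994), it uses $O(|\mathcal A|+w)$ words. Seen symbols then still take constant worst-case time, and new symbols take constant expected amortised time.

Combine Theorem 3 with the redundancy bound of Veness and Hutter (2012). Relative to any memoryless source on $\mathcal A$, the bits actually written have redundancy at most

$$\frac{|\mathcal A|+1}{2}\log n+|\mathcal A|\log|\mathcal X|+|\mathcal A|+O(w).$$

An additive term of order $\log n$ in Theorem 3 is unavoidable. Suppose a prefix-free code is within $c$ bits of $-\log\rho_{\mathcal X}$ on all strings of length at most $n$. Kraft's inequality gives $n2^{-c}\le1$. So our overhead is optimal up to a constant factor when $w=O(\log n)$.

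Theorem 2 allows decrements and many tables. It therefore also covers sliding-window counts, one Dirichlet estimator per context, and escaping to shorter contexts without exclusions. The overhead of $O(w)$ bits is paid once, however many contexts there are.

The theorem does not cover mixtures in which the probability of a symbol is a sum over several tables, as in context tree weighting. The constants were chosen to keep the proofs short and are large. We have run no experiments and make no claim about speed in practice.

## 6 Conclusion

Sequential Dirichlet estimators can be turned into bits as fast as they can be evaluated, up to a constant factor on a word RAM. This takes one pass and loses a constant number of words in total. The lower bound for cumulative tables is thus not a lower bound for adaptive coding. It remains open whether arbitrary word-sized updates can also be handled in constant time, and whether the method extends to mixtures of tables.
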